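# Heisenberg-limited Hamiltonian learning at a cost linear in the minimum evolution time is exponential in the sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Lee and Oh showed that an $m$-sparse Hamiltonian of norm at most one can be learned to accuracy $\varepsilon$ in total evolution time $\widetilde{\mathcal O}(4^mT^3/\varepsilon)$ when every query lasts at least $T$. We ask how far the factors $4^m$ and $T^3$ can be improved together, for unknown Pauli support and forward queries with classically chosen durations. The dependence on $T$ can be made linear, but the best prefactor in a bound $f(m)T/\varepsilon$, valid for all system sizes, accuracies and $T\ge1$, is $f(m)=2^{\Theta(m)}$. Hence total time $\mathrm{poly}(n)T/\varepsilon$ is achievable on $n$ qubits exactly when $m=\mathcal O(\log n)$. With a subexponential prefactor, even $T/\varepsilon^{1.99}$ is impossible. Our hard instances take $T$ exponential in the number of queries, so they do not exclude trading the exponential prefactor for a factor polylogarithmic in $T$. If durations have hidden, independent, uniform errors of size proportional to $T$, the price becomes polynomial: any bound $\mathrm{poly}(m,n)g(T)/\varepsilon$ has $g(T)\ge T^{3/2-o(1)}$, even when the spectrum is known.

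## I. Introduction

An unknown Hamiltonian can be identified by alternating its evolution with known control operations. When the evolution segments may be arbitrarily short, a Hamiltonian with $m$ Pauli terms can be learned in total time $\widetilde{\mathcal O}(m/\varepsilon)$ [2]. The scaling $1/\varepsilon$ is the Heisenberg limit.

Shin, Lee and Oh [1] showed that this scaling survives when each segment must last at least $T$. For arbitrary $T$, their total evolution time is

$$
\widetilde{\mathcal O}\left(\min\left\{\frac{4^mT^3}{\varepsilon},\ \frac{4^mT}{\varepsilon^2}\right\}\right),
$$

which is efficient for $m=\mathcal O(\log n)$. They ask for the optimal dependence on $m$ and $T$.

The factor $4^m$ counts the Pauli terms of an auxiliary operator in their algorithm, so it looks like an artifact. The natural target is $\mathrm{poly}(m)T/\varepsilon$: longer queries should cost more, but there is no evident reason to need more of them. This raises the following question.

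> *Can Heisenberg scaling, polynomial dependence on the sparsity, and linear dependence on the minimum evolution time hold together?*

**Our contribution and technical overview.** We prove that they cannot. Among bounds linear in $T$, Heisenberg scaling requires a prefactor exponential in $m$, and a subexponential prefactor permits no fixed improvement on the exponent of $1/\varepsilon^2$. Two simple upper bounds show that both conclusions have the right form.

The proof makes the unknown evolution behave like a measurement of the energy level. Existing obstructions to Heisenberg scaling obtain a similar effect from exponentially many independent random phases [6–8], whereas a sparse Hamiltonian has only $m$ parameters. We construct a Hamiltonian with $3r-1$ terms whose $2^r$ energies, as functions of its couplings, satisfy no linear relation except the trace. When $T$ is large, a learner cannot notice if we attach a stopwatch to each energy level. Every query advances a stopwatch by at least $T$ and leaves a permanent record.

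Such a record does not by itself prevent Heisenberg scaling, since error correction can protect a known signal [12]. We therefore rotate the Hamiltonian slightly about a *hidden* Pauli operator. Amplifying this rotation requires interference between two branches of the computation. We show that one of them must leave a record containing a short additive relation that the unrotated dynamics almost never produces. That branch can never interfere with the unrotated one again.

## II. Problem setup and main results

**Hamiltonian model.** Let $\mathcal H_{n,m}$ be the set of traceless $n$-qubit Hamiltonians $H=\sum_P\alpha_PP$ with at most $m$ nonzero coefficients and operator norm $\|H\|_\infty\le1$. The support is unknown and need not be local. Write $\|H\|_{\ell_\infty}=\max_P|\alpha_P|$, and let $\|\cdot\|_F$ be the normalized Frobenius norm. The symbol $\log$ denotes the binary logarithm.

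**Access model.** A query applies $e^{-iHt}$ for some $t\ge T$. The duration is a classical value that may depend on earlier measurement outcomes. The learner may use arbitrary ancillas, operations and finite-outcome measurements. It is not given inverse or controlled evolution.

**Complexity measure.** The total evolution time $t_{\rm tot}$ is the sum of the durations, maximized over all sequences of outcomes.

**Problem 1** ([1]). Given this access to $H\in\mathcal H_{n,m}$, output $\widetilde H$ with $\|H-\widetilde H\|_{\ell_\infty}<\varepsilon$ with probability at least $2/3$.

**Main results.** Let $t^*=t^*(n,m,T,\varepsilon)$ be the infimum of $t_{\rm tot}$ over learners for Problem 1. Throughout, $c$ denotes a positive absolute constant that may change between statements.

**Theorem 1 (Lower bound).** *Let $r=\min\{n,\lfloor m/6\rfloor\}\ge2$, $T\ge2$ and $0<\varepsilon\le1/80$. For every $\mu\in(0,1]$,*

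$$
t^*\ \ge\ c\,T\min\left\{\frac{2^{\mu r/64}}{\varepsilon},\ \frac1{\varepsilon^{2-\mu}},\ \frac{\log T}{r^3}\right\}.
$$

**Theorem 2 (Upper bounds linear in $T$).** *For $T\ge1$ and $0<\varepsilon\le1/2$,*

$$
t^*=\mathcal O\left(T\min\left\{\frac{m2^m}{\varepsilon},\ \frac{m^2(n+\log(1/\varepsilon))^2}{\varepsilon^2}\right\}\right).
$$

Theorem 2 follows quickly from existing learning results [15, 16] and makes no claim about computational cost. Together, the two theorems give the following.

**Corollary 1.** *Consider bounds on $t^*$ that hold for all $T\ge1$ and $0<\varepsilon\le1/2$.*

1. *The best $f$ in a bound $f(m)T/\varepsilon$ valid for all $n$ is $2^{\Theta(m)}$. For $m=m(n)$, a bound $\mathrm{poly}(n)T/\varepsilon$ holds if and only if $m=\mathcal O(\log n)$.*
2. *For fixed $\mu\in(0,1]$, no bound $2^{o(m)}\mathrm{poly}(n)\,T/\varepsilon^{2-\mu}$ holds.*
3. *Every bound $\mathrm{poly}(m,n)\,g(T)/\varepsilon$ has $g(T)\ge T(\log T)^{1/2-o(1)}$.*

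Theorem 1 forces $N$ queries only when $T$ is exponential in $N$. Under the timing imprecision suggested in the discussion of [1], the obstruction appears at far shorter times.

**Theorem 3 (Timing errors).** *Suppose that a query requested for time $t\ge T$ lasts $t+\omega$, where the errors $\omega$ are hidden, independent and uniform on $[-\Delta,\Delta]$, with $\Delta\le T$. Count requested durations in $t_{\rm tot}$. Let $r=\min\{n,\lfloor m/2\rfloor,\lfloor\log(\Delta/\pi)\rfloor\}\ge2$ and $0<\varepsilon\le1/80$. Even a learner that is told the spectrum of $H$ needs*

$$
t_{\rm tot}\ge c\,T\min\left\{\frac{\sqrt{2^r/r}}{\varepsilon},\ \frac1{\varepsilon^{3/2}}\right\}.
$$

*It also needs $t_{\rm tot}\ge cT/\varepsilon^{2-\mu}$ whenever $\mu\in(0,1]$ and $r\ge32\mu^{-1}\log(1/\varepsilon)$.*

For $\Delta=\delta T$ with fixed $\delta\in(0,1]$, take $n=\lfloor\log(\Delta/\pi)\rfloor$, $m=2n$ and $\varepsilon=2^{-n}$. This shows that every bound $\mathrm{poly}(m,n)g(T)/\varepsilon$ has $g(T)\ge T^{3/2-o(1)}$.

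## III. Reduction to a hidden rotation

All hard instances act on qubits $0,\dots,r-1$, and the remaining qubits are treated as ancillas. Put

$$
d=2^r,\qquad \theta=4\varepsilon\le\tfrac1{20},\qquad R_P=e^{-i\theta P}.
$$

Let $\mathcal P$ be the set of Pauli strings on these qubits, with either sign, that anticommute with $Z_0$.

**Lemma 1.** *Let $B$ be a random traceless Hamiltonian on these qubits with at most $m/2$ terms, norm at most one, $\alpha_{Z_0}\ge1/3$, and a nonrandom off-diagonal part. For each $P\in\mathcal P$, some event determined by the learner's output has probability at most $1/3$ under $B$ and at least $2/3$ under $R_PBR_P^\dagger$.*

*Proof.* Conjugation by $R_P$ at most doubles the number of terms, so both Hamiltonians lie in $\mathcal H_{n,m}$. The signed Pauli string $P'=-iPZ_0$ is off-diagonal, so its coefficient $\alpha$ in $B$ is not random. Its coefficient after conjugation is

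$$
\alpha\cos2\theta+\alpha_{Z_0}\sin2\theta\ \ge\ \alpha-2\theta^2+\tfrac13\sin2\theta\ \ge\ \alpha+2\varepsilon .
$$

Take the event that the estimate of this coefficient is at least $\alpha+\varepsilon$. ∎

**Normal form.** Set $N=\lfloor t_{\rm tot}/T\rfloor\ge1$. After appending unused queries of duration $T$, every run makes exactly $N$ queries, of total duration at most $3NT$. Defer all measurements. The learner then applies isometries $U_1,\dots,U_N$, each followed by a query, and measures at the end. Each duration is read from a register whose value is never changed afterwards. Since $t_{\rm tot}\ge NT$, it suffices to bound $N$ from below.

## IV. Hidden rotations of a recording oracle

**Definition 1.** A *recording oracle* has an environment with commuting observables $K_s$, $s\in\mathbb F_2^r$, called counters. They take nonnegative integer values and are initially zero. A query of duration $t$ applies

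$$
O=\sum_s|s\rangle\langle s|\otimes W_{s,t},
$$

where the isometry $W_{s,t}$ maps each eigenspace $\{K_s=i\}$ into $\{K_s>i\}$ and preserves the values of the other counters.

Let $\Psi^0$ be the final state of learner and environment when the queries are $O$. Let $\Psi^P$ be the final state when they are $R_POR_P^\dagger$. The learner *detects rotations* if

$$
\|\Psi^P-\Psi^0\|\ge\tfrac14\qquad\text{for every }P\in\mathcal P .
$$

This holds whenever, for each $P$, the probability of some output event differs by at least $1/4$ between the two runs.

**Lemma 2 (Nearly the standard quantum limit).** *Let $\mu\in(0,1]$ and $r\ge32\mu^{-1}\log(1/\theta)$. A learner that detects rotations has $N\ge10^{-5}\theta^{-2+\mu}$.*

The next lemma also covers arbitrarily small $\theta$ at fixed $r$. Divide the queries into consecutive blocks of $L=\lfloor1/\theta\rfloor$, with a possibly shorter last block.

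**Lemma 3 (Large Heisenberg prefactor).** *Suppose that the sum of the counters never exceeds the positive integer $M$ in the unrotated run. A learner that detects rotations satisfies*

$$
N\theta^{3/2}\left(1+\sqrt{2Mr/d}\right)\ge\frac1{500}.
$$

*The same holds if each block uses a fresh environment and $M$ bounds the counter sum within each block.*

These lemmas are proved in Appendices B and C.

## V. A sparse Hamiltonian with unrelated energies

The energies of a commuting Hamiltonian are linear in its coefficients and obey many linear relations. A weak transverse term removes these relations at second order in perturbation theory. We need a quantitative form of this fact, proved in Appendix D.

**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds for $r\ge2$ and $0<\gamma\le2^{-C_0r^2}$. There is a random traceless $r$-qubit Hamiltonian $B$ with at most $3r-1$ terms, norm at most one, $\alpha_{Z_0}\ge1/3$ and a nonrandom off-diagonal part. Its eigenvalues $\lambda=(\lambda_s)_{s\in\mathbb F_2^r}$ satisfy:*

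1. *For all real $t$, $\ \big\|e^{-iBt}-\sum_se^{-i\lambda_st}|s\rangle\langle s|\big\|_\infty\le\sqrt\gamma$.*
2. *For every nonzero $\nu\in\mathbb R^d$ with $\sum_s\nu_s=0$,*

$$
\big|\mathbb E\,e^{-i\nu\cdot\lambda}\big|\le\gamma^{-3}\|\nu\|_\infty^{-1/(2r)} .
$$

## VI. Proofs of the lower bounds

**Proof of Theorem 1.** Take $B$ from Lemma 4 with $\gamma=2^{-C_0r^2}/(100N)^2$. Lemma 1 gives a probability gap of $1/3$ for each $P\in\mathcal P$. We turn $e^{-iBt}$ into a recording oracle in two steps. Each step is applied in both the rotated and the unrotated experiment.

*(1) Diagonalization.* Replace $e^{-iBt}$ by $\sum_se^{-i\lambda_st}|s\rangle\langle s|$. Any output probability changes by at most $2N\sqrt\gamma\le1/50$.

*(2) Stopwatches.* Purify the randomness of $\lambda$ in the environment. For each $s$, add a register $L^2([0,\infty))$ with coordinate $x_s$ and initial wave function $T^{-1/2}\mathbf 1_{[0,T)}$. Let $W_{s,t}$ multiply by $e^{-i\lambda_st}$ and translate $x_s$ by $t$. Because $t\ge T$, this is a recording oracle with $K_s=\lfloor x_s/T\rfloor$.

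To compare the experiments with and without stopwatches, expand the final state over durations $\mathbf t=(t_q)$ and queried levels $\mathbf s=(s_q)$. Write $\psi_{\mathbf t,\mathbf s}$ for the learner's vector on such a path. It is the same in both experiments, and $\sum_{\mathbf t}\|\psi_{\mathbf t,\mathbf s}\|^2\le1$ for each $\mathbf s$. Paths with different $\mathbf t$ do not interfere.

The environment depends on a path only through the times $\tau_s=\sum_{q:s_q=s}t_q$. For two paths with the same $\mathbf t$, the difference $\nu=\tau-\tau'$ has coordinate sum zero. Their environments have inner product $\mathbb Ee^{-i\nu\cdot\lambda}$ without stopwatches. With stopwatches, this is multiplied by $\prod_s(1-|\nu_s|/T)_+$. By Lemma 4, the two inner products differ by at most

$$
\big|\mathbb Ee^{-i\nu\cdot\lambda}\big|\min\{1,\,d\|\nu\|_\infty/T\}\le\gamma^{-3}(d/T)^{1/(2r)} .
$$

Apply Cauchy–Schwarz in $\mathbf t$ and sum over the $d^{2N}$ pairs of level sequences. Any output probability changes by at most $\sqrt2\,d^{2N}\gamma^{-3}T^{-1/(2r)}$. This is below $1/50$ if $\log T\ge C_1r^3N$, for a suitable absolute constant $C_1$.

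*(3) Conclusion.* If $\log T<C_1r^3N$, the theorem holds through its third term. Otherwise the remaining gap is at least $1/3-4/50>1/4$, so the learner detects rotations.

If $r\ge32\mu^{-1}\log(1/\theta)$, Lemma 2 gives the second term. If not, then $\theta^{-1/2}>2^{\mu r/64}$. Each $\tau_s$ is zero or at least $T$, so $K_s\le2\tau_s/T$, and Lemma 3 applies with $M=6N$. Using $d/r\ge2^{r/3}$, we obtain

$$
N\ge c\min\left\{\theta^{-3/2},\ \frac{(d/r)^{1/3}}{\theta}\right\}\ge c\,\frac{2^{\mu r/64}}{\theta},
$$

which is the first term. ∎

**Proof of Corollary 1.** For item 1, take $\mu=1/2$, then $\varepsilon$ small, then $T$ large. Theorem 1 gives $\varepsilon t^*/T\ge c2^{r/128}$, and Theorem 2 gives the upper bound.

For item 2, apply Theorem 1 with $\mu/2$ in place of $\mu$, and with $n=r$, $m=6r$ and $\varepsilon=2^{-\mu r/128}$. For large $r$ and sufficiently large $T$, it gives $t^*\ge c\,2^{\mu^2r/256}\,T/\varepsilon^{2-\mu}$.

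For item 3, take $\varepsilon=(\log T)^{-1/2}$, $\mu=1/\log(1/\varepsilon)$, $n=r=\lceil64\log^2(1/\varepsilon)\rceil$ and $m=6r$. Then $\varepsilon t^*\ge cT\sqrt{\log T}/r^3$, while $r=\mathcal O((\log\log T)^2)$. ∎

**Proof of Theorem 3.** Put

$$
\kappa=\frac\pi\Delta\left\lfloor\frac{2\Delta}{\pi d}\right\rfloor,\qquad B=\frac\kappa2\sum_{l=0}^{r-1}2^{r-1-l}Z_l .
$$

Since $\Delta\ge\pi d$, we have $4/(3d)\le\kappa\le2/d$. Thus Lemma 1 applies, and all the Hamiltonians it compares have the same spectrum.

Distinct basis states have energies differing by a nonzero multiple of $\pi/\Delta$. Averaging over $\omega$ therefore turns a query to $B$ into complete dephasing in the computational basis. This channel is realized by a recording oracle that appends $s$ to a list, with $K_s$ counting the occurrences of $s$. Lemma 2 gives the second claim.

Starting a new list for each block realizes the same channel. Lemma 3 with $M=L\le1/\theta$ then gives $N\theta^{3/2}+N\theta\sqrt{2r/d}\ge1/500$, which proves the first claim. ∎

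## VII. Discussion

Logarithmic sparsity, the regime in which the algorithm of [1] is efficient for arbitrary $T$, is exactly the regime that admits total time $\mathrm{poly}(n)T/\varepsilon$. Beyond it, a learner with polynomial overhead in $n$ must give up either Heisenberg scaling or linearity in $T$.

With exact timing, our results do not exclude a bound $\mathrm{poly}(m,n,\log T)\,T/\varepsilon$, and they give no superpolynomial lower bound at fixed $T$. The proof uses both the unknown nonlocal support and the classical choice of durations. We have not determined the base of the exponential in Corollary 1, or whether the exponent $3/2$ of $T$ is optimal under timing errors.

## Appendix A. Related work

For Problem 1, Ref. [1] records the lower bounds $\Omega(T/\varepsilon)$ and $\Omega(mT/n)$. For $k$-local Hamiltonians and $\ell_2$ error, Shin and Tong [3] prove a lower bound $\Omega_k(m^{1-1/(2k)}/\varepsilon)$. They nearly attain it with an inverse-polylogarithmic step size. Zhou and Gong [4] show that a coarse time grid prevents identification. That obstruction does not apply when all $t\ge T$ are available. Learning from a single long evolution time is studied in [5]. We know of no earlier lower bound for Problem 1 with a prefactor superpolynomial in $m$.

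The closest results are the failures of Heisenberg scaling without inverse queries, proved for amplitude estimation [6], Hamiltonian testing [7, 8] and state distinguishing [13]. Their hard instances use random phases or permutations on the whole space and are not restricted to be Pauli sparse. They do not cover Problem 1, for which Heisenberg scaling without inverses is possible once short queries are allowed. In our instances, $\mathcal O(\log(1/\varepsilon))$ Pauli terms already force total time $\Omega(T/\varepsilon^{1.99})$ at large $T$.

Recording queries in a purifying register is due to Zhandry [9] and is applied to forward-only access in [6]. Charging progress to amplitude that is lost permanently follows the faulty-search bounds of Regev and Schiff [10] and Rosmanis [11]. Additive relations among eigenvalues also appear in the study of exact inversion [14]. The ingredients introduced here are the sparse realization of a recording oracle and the analysis of a hidden Pauli rotation.

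## Appendix B. Proof of Lemma 2

Fix an integer $k\ge1$ and suppose that $x=N\theta^2\le1$. Choose $a\in\mathbb F_2^r$ uniformly subject to $a_0=1$, and then $b$ uniformly subject to $a\cdot b=0$. Then $P=X^aZ^b$ lies in $\mathcal P$. We prove

$$
\tfrac12\,\mathbb E\|\Psi^P-\Psi^0\|^2\le3\sqrt x+eNx^{(k+1)/2}+\sqrt2\,(N+1)^{k+3/2}2^{-r/2}.\tag{B1}
$$

**Fourier transform in $b$.** Fix $a$. Expand the rotated state after $q$ queries as $\sum_y(-1)^{b\cdot y}\Psi_q(y)$, where $y\in\mathbb F_2^r/\{0,a\}$. Put $\Psi_q=\sum_y\Psi_q(y)|y\rangle$. In this representation,

$$
P|s,y\rangle=|s+a,\,y+s\rangle ,
$$

and we write $R=e^{-i\theta P}$. The unrotated state $\Psi^0_q$ has $y=0$. By Parseval's identity, the left side of (B1) equals $\mathbb E_a[1-\operatorname{Re}\langle\Psi_N^0|\Psi_N\rangle]$.

Call $S=\{s:K_s>0\}$ the *record*. It has at most $N$ elements. A *slot* is a subspace with fixed $(s,y,S)$, where $s$ is the value of the query register. The operations act as follows:

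- The learner's isometries preserve $y$ and $S$.
- The oracle $O$ maps the slot $(s,y,S)$ into $(s,y,S\cup\{s\})$.
- The rotation $R$ mixes $(s,y,S)$ only with its *partner* $(s+a,y+s,S)$.

Let $\Sigma_j(S)$ be the set of sums of at most $j$ elements of $S$, including the empty sum. Call $S$ *good* if $a\notin\Sigma_{2k+1}(S)$. Define the *level* of a slot by

$$
\ell(y,S)=\min\{j:\ y\in\Sigma_j(S)+\{0,a\}\}.
$$

Let $G$ project onto the slots with $S$ good, $G'$ onto those with $S\cup\{s\}$ good, and $\Lambda$ onto those with $\ell\le k$. Then $GO=OG'$ and $G'\le G$.

**Claim.** *If a slot and its partner both have level at most $k$, then $G'$ annihilates at least one of them.*

Indeed, adding the representations of $y$ and $y+s$ gives $s\in\Sigma_{2k}(S)+\{0,a\}$. Hence one of $s$ and $s+a$ lies in $\Sigma_{2k}(S)+a$. Adding that element to $S$ makes $a$ a sum of at most $2k+1$ recorded elements.

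**Levels stay small.** Define pruned states by $\phi_0=\Psi_0^0$ and

$$
\phi_q=\Lambda\,R\,G\,O\,R^\dagger U_q\,\phi_{q-1}.
$$

Put $z=1/x\ge1$, and give a vector $\psi$ the weight $\langle\psi|z^\ell|\psi\rangle$. This weight is preserved by $U_q$ and is not increased by $\Lambda$. We show that each of the steps $GOR^\dagger$ and $R$ multiplies it by at most $\cos^2\theta+z\sin^2\theta\le1+1/N$.

For the first step, let $\psi=U_q\phi_{q-1}$ and $\ell'(s,y,S)=\ell(y,S\cup\{s\})$. The new weight is $\|z^{\ell'/2}G'R^\dagger\psi\|^2$, which can be computed one pair of partners at a time. Within a pair with levels $\ell_1,\ell_2$, we have $\ell_1'\le\min\{\ell_1,\ell_2+1\}$, and symmetrically for $\ell_2'$.

If only one slot of the pair is occupied, the bound follows directly. If both are occupied, the Claim leaves at most one output, say the first. Writing $\psi_1,\psi_2$ for the two components, Cauchy–Schwarz gives

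$$
z^{\ell'_1}\|\cos\theta\,\psi_1+i\sin\theta\,\psi_2\|^2\le(\cos^2\theta+z\sin^2\theta)\left(z^{\ell_1}\|\psi_1\|^2+z^{\ell_2}\|\psi_2\|^2\right).
$$

For the second step, every occupied slot has $s\in S$ with $S$ good. Then $s+a\notin S$, so the partner is empty. The partner's level is at most one higher, and the same bound follows.

The weight therefore never exceeds $e^2$, and each application of $\Lambda$ removes a vector of norm at most $ex^{(k+1)/2}$. Since $GO=GOG$, the vectors $G\Psi_q$ obey the same recursion as $\phi_q$ with $\Lambda$ omitted. Thus

$$
\|G\Psi_N-\phi_N\|\le eNx^{(k+1)/2}.\tag{B2}
$$

**The unrotated record is good.** The state $\Psi_q^0$ does not depend on $a$, and $|\Sigma_{2k+1}(S)|\le(N+1)^{2k+1}$. Therefore $\eta_q=\|(I-G)\Psi_q^0\|$ satisfies

$$
\mathbb E_a\,\eta_q\le\sqrt2\,(N+1)^{k+1/2}2^{-r/2}.\tag{B3}
$$

**Progress is paid for by discarded amplitude.** Let $A_q=\langle\Psi_q^0|\phi_q\rangle$. At step $q$, write

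$$
\chi=U_q\Psi^0_{q-1},\qquad \psi=U_q\phi_{q-1},\qquad \delta_q=\|(I-G')R^\dagger\psi\| .
$$

Since $\|\phi_q\|^2\le\|\phi_{q-1}\|^2-\delta_q^2$, we have $\sum_q\delta_q^2\le1$.

The vector $\Psi_q^0=O\chi$ has level zero and is supported on $s\in S$, while $PGOR^\dagger\psi$ is supported on $s\notin S$. Hence

$$
A_q=\cos\theta\,\langle\chi|G'R^\dagger\psi\rangle=\cos^2\theta\,\langle G'\chi|\psi\rangle+i\sin\theta\cos\theta\,\langle PG'\chi|\psi\rangle .
$$

Consider a slot occupied by both $PG'\chi$ and $\psi$. It has level at most $k$, and its partner has level zero and survives $G'$. By the Claim, $G'$ annihilates the slot itself. It follows that

$$
|\langle PG'\chi|\psi\rangle|\le\|(I-G')\psi\|\le\delta_q+\theta .
$$

Also $A_{q-1}=\langle\chi|\psi\rangle$ and $\|(I-G')\chi\|=\eta_q$. Thus $|A_q-A_{q-1}|\le2\theta^2+\theta\delta_q+\eta_q$, and summing gives

$$
|1-A_N|\le2x+\sqrt x+\sum_{q=1}^N\eta_q .
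$$

Finally, $|\langle\Psi^0_N|\Psi_N\rangle-A_N|\le\|G\Psi_N-\phi_N\|+\eta_N$. Combining these estimates with (B2) and (B3) proves (B1).

**Choice of parameters.** Suppose that $N\le10^{-5}\theta^{-2+\mu}$, and take $k=\lceil4/\mu\rceil$. Then $x\le10^{-5}\theta^\mu$, $N+1\le\theta^{-2}$ and $k+3/2\le13/(2\mu)$. The hypothesis on $r$ gives $2^{-r/2}\le\theta^{16/\mu}$. The right side of (B1) is therefore at most

$$
3\cdot10^{-5/2}+10^{-5}e+\sqrt2\,\theta^3<\tfrac1{32}.
$$

Detecting rotations makes the left side at least $1/32$, a contradiction. ∎

## Appendix C. Proof of Lemma 3

Let $P$ be uniform over all $4^r$ Pauli strings. For a vector depending on $P$, write $\|f\|_*=(\mathbb E_P\|f\|^2)^{1/2}$. Half of the strings anticommute with $Z_0$, so $\|\Psi^P-\Psi^0\|_*\ge1/(4\sqrt2)$. Each rotated query differs from $O$ by at most $2\theta$, so also $N\theta\ge1/8$. There are consequently at most $2N\theta+1\le10N\theta$ blocks.

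Put $F=2\sqrt L\,(1+\sqrt{2Mr/d})$. We show that rotating one block, starting from the unrotated state, changes the state by at most $4\theta F$ in $\|\cdot\|_*$. Summing over blocks by the hybrid argument then gives

$$
\frac1{4\sqrt2}\le80N\theta^{3/2}\left(1+\sqrt{2Mr/d}\right),
$$

which implies the lemma.

**Reduction to first order.** A block has at most $2L$ rotation positions, one before and one after each query. Let $R_j=e^{i\sigma_j\theta P}$, with $\sigma_j=\pm1$, be the rotation at position $j$. Let $V_j$ be the isometry leading to that position, and let $\chi_j$ and $\psi_j$ be the unrotated and rotated states just after it. Define

$$
f_0=0,\qquad f_j=V_jf_{j-1}+i\sigma_jP\chi_j,\qquad \zeta_j=\psi_j-\chi_j-\theta f_j .
$$

Then

$$
\zeta_j=R_jV_j\zeta_{j-1}+(R_j-I-i\sigma_j\theta P)\chi_j+\theta(R_j-I)V_jf_{j-1}.
$$

If $\|f_j\|_*\le F$ for all $j$, then $\|\zeta_j\|_*\le2L\theta^2(F+\tfrac12)\le3\theta F$, and the block estimate follows.

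**The first-order term.** Split $f_j$ into the insertions of $P$ made before queries and those made after queries. Up to a phase, either part has the form

$$
f=\sum_{i\ge0}\ \sum_{s,s'}P_{s's}\sum_q g^{s's}_{q,i}.
$$

Here $g^{s's}_{q,i}$ is the unrotated run up to position $j$, with $|s'\rangle\langle s|\otimes\mathbf 1[K_{s'}=i]$ inserted next to query $q$.

For fixed $s,s',i$, these vectors are orthogonal. To see this, let $q<q'$ and compare the two vectors at the later insertion. All subsequent operations are common isometries.

- *Insertions before queries.* The earlier vector has been queried at $s'$, so it has $K_{s'}>i$. The later vector has $K_{s'}=i$.
- *Insertions after queries.* The earlier vector has $K_{s'}\ge i$ before query $q'$. After that query, its component with query register $s'$ has $K_{s'}>i$. The later vector has query register $s'$ and $K_{s'}=i$.

Let $\chi^{(q)}$ be the unrotated state at the insertion next to query $q$, and set

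$$
p_i=\frac1{Ld}\sum_{q,s'}\big\|\mathbf 1[K_{s'}=i]\,\chi^{(q)}\big\|^2 .
$$

Then $\sum_ip_i\le1$, $\sum_iip_i\le M/d$, and $p_i=0$ for $i>M$. The identity $\mathbb E\,\overline{P_{s's}}P_{u'u}=\delta_{s'u'}\delta_{su}/d$ and the orthogonality above give $\|f\|_*\le\sqrt L\sum_i\sqrt{p_i}$. By Cauchy–Schwarz,

$$
\Big(\sum_{i=1}^M\sqrt{p_i}\Big)^2\le\sum_{i=1}^Mp_i\Big(i+\frac Md\Big)\sum_{i=1}^M\frac1{i+M/d}\le\frac{2M}d\ln(1+d)\le\frac{2Mr}d .
$$

Thus each part has norm at most $F/2$, as required. The argument used only the counters of the current block, so it also covers fresh environments. ∎

## Appendix D. Proof of Lemma 4

**Construction.** For $\beta=(h,u,v)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^{r-1}$, define

$$
B=\frac h2Z_0+|0\rangle\langle0|_0\sum_{l=1}^{r-1}u_lZ_l-|1\rangle\langle1|_0\sum_{l=1}^{r-1}v_lZ_l+\gamma X_0\Big(I+\sum_{l=1}^{r-1}X_l\Big).
$$

Its Pauli terms are $Z_0$, $Z_l$, $Z_0Z_l$, $X_0$ and $X_0X_l$, which number $3r-1$. Set $g=1/(100r^3d^2)$ and $\rho=g/(8r)$, so that $1/\rho=2^{\mathcal O(r)}$. Let $\beta_0$ be the point $h=1$, $u_l=v_l=2^{l-1}g$. Draw $\beta$ uniformly from the box $\|\beta-\beta_0\|_\infty\le\gamma$. For large $C_0$, the stated bounds on the norm and on $\alpha_{Z_0}$ hold.

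**Perturbation theory.** At $\gamma=0$, the energies are $h/2+u\cdot z$ and $-h/2-v\cdot z'$, with $z,z'\in\{\pm1\}^{r-1}$. At $\beta_0$, they are separated by at least $2g$.

On the complex polydisc of radius $\rho$ about $(\beta_0,0)$, the matrix $B$ changes by at most $2r\rho=g/4$. Integrate the resolvent over circles of radius $g$ about the unperturbed energies. This shows that the eigenvalues $\lambda_s$ and eigenprojections $Q_s$ are holomorphic on the polydisc, with $|\lambda_s|\le1$ and $\|Q_s\|_\infty\le4/3$.

Since $Q_s=|s\rangle\langle s|$ at $\gamma=0$, the Schwarz lemma gives $\|Q_s-|s\rangle\langle s|\|_\infty\le3\gamma/\rho$. The error in item 1 is thus at most $3d\gamma/\rho\le\sqrt\gamma$.

**A nonvanishing derivative.** Put $\hat\nu=\nu/\|\nu\|_\infty$ and $\varphi=\hat\nu\cdot\lambda$. Write $y=(u,v)$ and $\sigma=(z,z')$. Second-order perturbation theory gives

$$
\varphi=\varphi_0(\beta)+\gamma^2\varphi_2(\beta)+\mathcal O(\gamma^3),\qquad \varphi_2(\beta)=\sum_{\sigma}\frac{c_\sigma}{h+y\cdot\sigma},
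$$

where $\varphi_0$ is linear. Here $c_\sigma=\hat\nu_{(0,z)}-\hat\nu_{(1,z')}$ if $z$ and $z'$ differ in at most one place, and $c_\sigma=0$ otherwise. In particular, $\sum_\sigma|c_\sigma|\le rd$.

The $r$ flips $X_0$ and $X_0X_l$ connect any two basis states in at most $r$ steps. Since $\hat\nu$ has sum zero, $\max\hat\nu-\min\hat\nu\ge1$. Hence $\max_\sigma|c_\sigma|\ge1/r$. By Fourier inversion on $\{\pm1\}^{2r-2}$, some set $J$ of coordinates satisfies

$$
\Big|\sum_\sigma c_\sigma\sigma_J\Big|\ge\frac1r,\qquad\text{where }\sigma_J=\prod_{i\in J}\sigma_i .
$$

Let $j=|J|+2$, so that $2\le j\le2r$. At $\beta_0$ we have $|y\cdot\sigma|\le gd$, and therefore

$$
\Big|\partial_h^2\prod_{i\in J}\partial_{y_i}\,\varphi_2(\beta_0)\Big|=j!\,\Big|\sum_\sigma\frac{c_\sigma\sigma_J}{(1+y\cdot\sigma)^{j+1}}\Big|\ge j!\Big(\frac1r-6r^2gd^2\Big)\ge\frac1r .
$$

Let $e_1,\dots,e_j$ be the coordinate vectors in this derivative, with the $h$ direction repeated. For independent uniform signs $\xi_i$, the polarization identity reads

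$$
j!\,\partial_{e_1}\cdots\partial_{e_j}=\mathbb E_\xi\Big[\xi_1\cdots\xi_j\,\partial^{\,j}_{\sum_i\xi_ie_i}\Big].
$$

So some direction $w$ with $1\le\|w\|_\infty\le2$ has $|\partial_w^j\varphi_2(\beta_0)|\ge1/r$.

Because $j\ge2$, the function $\gamma^{-2}\partial_w^j\varphi$ extends holomorphically across $\gamma=0$, with value $\partial_w^j\varphi_2(\beta_0)$ at $(\beta_0,0)$. On the polydisc of radius $\rho/2$, Cauchy's estimate and the maximum principle bound it by

$$
(2/\rho)^2\,j!\,d\,(4/\rho)^j=2^{\mathcal O(r^2)}.
$$

By the Schwarz lemma, its values on our box differ from its central value by at most $2^{\mathcal O(r^2)}\gamma$. For large $C_0$, we conclude that

$$
|\partial_w^j\varphi|\ge\frac{\gamma^2}{2r}\qquad\text{throughout the box.}
$$

**The oscillatory integral.** Van der Corput's lemma [17] states that if $f$ is real and smooth, $j\ge2$, and $|f^{(j)}|\ge A$ on an interval, then the integral of $e^{if}$ over that interval has modulus at most $5\cdot2^{j-1}A^{-1/j}$.

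Choose a coordinate $i$ with $|w_i|=\|w\|_\infty$. Write $\beta=\beta'+xw$, where $\beta'$ agrees with $\beta_0$ in coordinate $i$. The Jacobian is at most $2$. A line in direction $w$ meets the box in an interval, and does so only if $\|\beta'-\beta_0\|_\infty\le2\gamma$. For $\|\nu\|_\infty\ge1$, applying the lemma on each line gives

$$
\big|\mathbb Ee^{-i\nu\cdot\lambda}\big|\le\frac{2(4\gamma)^{2r-2}}{(2\gamma)^{2r-1}}\cdot5\cdot2^{2r-1}\left(\frac{\gamma^2\|\nu\|_\infty}{2r}\right)^{-1/j}\le\frac{2^{4r}\sqrt{2r}}{\gamma^2}\,\|\nu\|_\infty^{-1/(2r)} .
$$

This proves item 2 for large $C_0$. For $\|\nu\|_\infty<1$, item 2 is trivial. ∎

## Appendix E. Proof of Theorem 2

Both algorithms use only the durations $T$ and $T+\frac12$. For $H,H'\in\mathcal H_{n,m}$, put

$$
V=e^{-iH/2}e^{iH'/2},\qquad \mathcal F=|2^{-n}\operatorname{Tr}V|^2 .
$$

The traceless part of $V$ has Frobenius norm $\sqrt{1-\mathcal F}$. Duhamel's formula gives

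$$
V=I-i\int_0^{1/2}e^{-iHs}(H-H')e^{iH's}\,ds .
$$

The integrand has the same Frobenius norm as the traceless matrix $H-H'$, and differs from it by at most $2s\|H-H'\|_F$. Hence

$$
\tfrac14\|H-H'\|_F\le\sqrt{1-\mathcal F}\le\tfrac12\|H-H'\|_F .\tag{E1}
$$

Since $\|\cdot\|_{\ell_\infty}\le\|\cdot\|_F$, it suffices to learn $H$ in Frobenius norm.

**First bound.** Grewal and Liang [15, Theorem 1.2] show that a unitary whose Pauli support lies in a subgroup of size $2^k$ can be learned to diamond distance $\eta$, with high probability, from $\mathcal O(k2^k/\eta)$ forward queries. The support of $e^{-iHt}$ lies in the group generated by the terms of $H$, which has at most $2^m$ elements modulo phases.

Learn the evolutions at both durations with $\eta=\varepsilon/20$. The quotient $\widehat V$ of the estimates is within $\varepsilon/10$ of $e^{-iH/2}$ in operator norm, up to a phase. Output any $H'\in\mathcal H_{n,m}$ for which $e^{-iH'/2}$ is within $\varepsilon/10$ of $\widehat V$ in the same sense. Then $\sqrt{1-\mathcal F}\le\varepsilon/5$, and (E1) gives $\|H-H'\|_F<\varepsilon$.

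**Second bound.** Take an $\varepsilon/20$-net $\mathcal N\subset\mathcal H_{n,m}$ in Frobenius norm, with $\log|\mathcal N|=\mathcal O(m(n+\log(1/\varepsilon)))$. Let $\varrho$ consist of $K=\lceil64/\varepsilon^2\rceil$ pairs of Choi states of $e^{-iHT}$ and $e^{-iH(T+1/2)}$.

For $H'\in\mathcal N$, define a test that applies $e^{iH'/2}$ to the output of the second state in each pair, and accepts if all $K$ swap tests pass. It accepts with probability $((1+\mathcal F)/2)^K$, which does not depend on $T$. By (E1), this probability exceeds $0.9$ for the net point nearest to $H$. It is at most $e^{-2}$ whenever $\|H-H'\|_F\ge\varepsilon$.

Quantum threshold search [16, Theorem 1.1] has the following guarantee. Given $M$ tests, one of which accepts $\varrho$ with probability above $3/4$, it uses $\mathcal O(\log^2M)$ copies of $\varrho$. With probability at least $2/3$, it finds a test that accepts with probability above $1/2$. Applied to our tests, it returns $H'$ with $\|H-H'\|_F<\varepsilon$ after $\mathcal O(K\log^2|\mathcal N|)$ queries. ∎
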